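\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tC{{\tens{C}}}
\def\tE{{\tens{E}}}
\def\tH{{\tens{H}}}
\def\tI{{\tens{I}}}
\def\tP{{\tens{P}}}
\def\tU{{\tens{U}}}
\def\tV{{\tens{V}}}
\def\tW{{\tens{W}}}
\def\tX{{\tens{X}}}
\def\tY{{\tens{Y}}}
\def\tZ{{\tens{Z}}}
\def\bcirc{{\mathrm{bcirc}}}
\def\unfold{{\mathrm{unfold}}}

\title{A one-lemma convergence proof for t-product block Gauss-Seidel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Castillo et al.\ gave mean-square error bounds for four randomized block Gauss-Seidel methods for t-product regression, two of which handle a factorized measurement tensor. We derive all four theorems from one short lemma. After a step, the residual error is a side of a triangle whose other two sides are the contracted old error and the effect of the error in the data. For the projection methods the triangle has a right angle. We recover the original constants, except in one case of the factorized bounds, where we show that the original statement is false and correct it. The lemma also gives linear convergence of the factorized averaging method in situations where the original bound does not tend to zero.
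\end{abstract}

\maketitle

\section{Introduction}

Given $\tA\in\R^{m\times n\times p}$ and $\tB\in\R^{m\times l\times p}$, the tensor regression problem is
\begin{equation}\label{eq:reg}
\min_{\tX\in\R^{n\times l\times p}}\|\tA\tX-\tB\|_F^2,
\end{equation}
where juxtaposition denotes the t-product~\cite{KM}. When $\tA$ is available through factors $\tU\in\R^{m\times m_1\times p}$ and $\tV\in\R^{m_1\times n\times p}$, it becomes
\begin{equation}\label{eq:fact}
\min_{\tX\in\R^{n\times l\times p}}\|\tU\tV\tX-\tB\|_F^2 .
\end{equation}

Castillo et al.~\cite{source} study the tensor randomized block Gauss-Seidel method (TRBGS) and its averaging variant (TRBAGS) for~\eqref{eq:reg}, together with the interlaced versions FacTRBGS and FacTRBAGS for~\eqref{eq:fact}. Their main result is an error bound for each method, obtained from four auxiliary lemmas and four separate computations. We show that a single computation suffices.

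\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. For a family $T$ of nonempty subsets of $[n]$, put $c_{\min}(T)=\min_{i\in[n]}|\{\tau\in T:i\in\tau\}|$.

Index the frontal slices $\tA_1,\dots,\tA_p$ of a tensor modulo $p$. The matrix $\unfold(\tA)$ stacks them vertically, and $\bcirc(\tA)$ is the block-circulant matrix with $(i,j)$ block $\tA_{i-j+1}$. The t-product and the transpose are defined by
\[
\unfold(\tA\tX)=\bcirc(\tA)\unfold(\tX),\qquad (\tA^*)_i=(\tA_{2-i})^\top .
\]
Equivalently, $\bcirc(\tA\tX)=\bcirc(\tA)\bcirc(\tX)$ and $\bcirc(\tA^*)=\bcirc(\tA)^\top$. Thus $\tX\mapsto\tA\tX$ is a linear map whose adjoint for the Frobenius inner product is multiplication by $\tA^*$. We write $\tI$ for the identity tensor and $\tE_\tau=\tI_{:\tau:}$. Then $\tA\tE_\tau=\tA_{:\tau:}$ is a block of column slices and $\tE_\tau^*\tX=\tX_{\tau::}$ is a block of row slices.

Let $\sigma_{\min}^2(\tA)$ and $\sigma_{\max}^2(\tA)$ be the extreme eigenvalues of $\bcirc(\tA)^\top\bcirc(\tA)$, so that
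\begin{equation}\label{eq:sv}
\sigma_{\min}(\tA)\|\tX\|_F\le\|\tA\tX\|_F\le\sigma_{\max}(\tA)\|\tX\|_F .
\end{equation}
A consistent system with operator $\tA$ has a unique solution exactly when $\sigma_{\min}(\tA)>0$. In that case we call $\tA$ \emph{injective} and set $\kappa(\tA)=\sigma_{\max}(\tA)/\sigma_{\min}(\tA)$. The number $1/\sigma_{\min}(\tA)$ is written $\sigma_{\max}(\bcirc(\tA^\dagger))$ in~\cite{source}.

All our random tensors take finitely many values. We measure them in the norm $\|\tY\|_{L^2}=(\E\|\tY\|_F^2)^{1/2}$.

\subsection{Randomized Gauss-Seidel methods}

Leventhal and Lewis~\cite{LL} proved linear convergence of randomized Gauss-Seidel for matrix least squares. Block projection versions are treated in~\cite{NZZ}, and Gower and Richt\'arik~\cite{GR} express the rate of such methods through the expected projector. For pseudoinverse-free column steps, the closest argument is that of Du and Sun~\cite[Theorem~7]{DS}. From it we take the direct use of the normal equations and of the inequality $H^2\preceq\lambda_{\max}(H)H$ for positive semidefinite $H$.

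\subsection{Tensor methods}

Ma and Molitor~\cite{MM} extended randomized Kaczmarz to t-product systems, and the methods of~\cite{source} are column-action counterparts. More recently, Ji, Ke and Yin~\cite{JKY} analyzed tensor block coordinate descent for~\eqref{eq:reg} with adaptive step sizes and momentum.

\subsection{Factorized and inexact methods}

Ma, Needell and Ramdas~\cite{MNR} solve a factorized matrix system by interlacing two iterations, and~\cite{factK} carries this over to tensors. The second iteration sees inexact data. For projections, the resulting error is handled by the Pythagorean theorem. For averaging steps, \cite{source} loses a factor $2$ per iteration. In a related extended Kaczmarz method, Du, Si and Sun~\cite[Theorem~7]{DSS} use Young's inequality and lose a factor $1+\varepsilon$. We avoid both losses by working with the root mean square error, as Loizou and Richt\'arik~\cite{LR} do for inexact sketch-and-project methods.

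\subsection{Contributions and Organization}

We prove Theorems~1--4 of~\cite{source} by regarding every update in the four methods as one kind of step, taken with possibly inexact data. Lemma~\ref{lem:step} estimates that step, and only scalar recurrences remain. The proof uses no decomposition of the data or the iterates along range spaces, no tensor pseudoinverse, no nested conditional expectations and no auxiliary parameter. No result of the papers above is assumed.

The individual inequalities are standard. In particular, for exact data the lemma reduces to the familiar short arguments of~\cite{GR,DS}, and we do not claim to improve on those. The simplification is that one argument of about that length proves all four theorems.

Two further points come out of the proof. First, the factorized bounds of~\cite{source} need a correction when the outer convergence factor exceeds the inner one (Remark~\ref{rem:compare}). Second, FacTRBAGS converges at the slower of the rates of its two component iterations (Remark~\ref{rem:gain}).

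Section~\ref{sec:results} states the methods and the theorems, and Section~\ref{sec:proofs} contains the whole proof. Section~\ref{sec:examples} gives examples showing that the correction is necessary.

\section{Methods and Main Results}\label{sec:results}

Our theorems are numbered as in~\cite{source}. All blocks are drawn independently.

\subsection{Methods for tensor regression}

Fix a family $T$ of column blocks of $\tA$. A \emph{step} for $\tA$ with block $\tau\in T$ and data $\tC$ is the map
\begin{equation}\label{eq:step}
\tX\longmapsto\tX-\tW_\tau\tA^*(\tA\tX-\tC).
\end{equation}
There are two choices of $\tW_\tau$.

In a \emph{projection step}, $\tW_\tau=\tE_\tau(\tA_{:\tau:}^*\tA_{:\tau:})^{-1}\tE_\tau^*$, and $\tau$ has any fixed distribution on $T$. As in~\cite{source}, the inverses are assumed to exist. We set
\[
\tP_\tau=\tA_{:\tau:}(\tA_{:\tau:}^*\tA_{:\tau:})^{-1}\tA_{:\tau:}^*,
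\qquad \alpha_\tA=1-\sigma_{\min}(\E\tP_\tau).
\]

In an \emph{averaging step}, $\tW_\tau=\omega\tE_\tau\tE_\tau^*$, and $\tau$ is uniform on $T$. We set
\[
\sigma_\tA=\max_{\tau\in T}\sigma_{\max}(\tA_{:\tau:}),
\qquad
\eta_\tA=1-(2\omega-\omega^2\sigma_\tA^2)\frac{c_{\min}(T)}{|T|}\sigma_{\min}^2(\tA),
\]
and always assume $2\omega-\omega^2\sigma_\tA^2>0$, that is, $\omega>0$ and $\omega\sigma_\tA^2<2$.

TRBGS repeats projection steps with data $\tB$, and TRBAGS repeats averaging steps with data $\tB$. In the next two theorems, $\tX^{(0)}$ is any fixed starting tensor and $\tX^\ddagger$ is any minimizer of~\eqref{eq:reg}. The system may be inconsistent.

\begin{theorem}\label{thm:1}
The iterates of TRBGS satisfy
\[
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2\le\alpha_\tA^k\|\tA\tX^{(0)}-\tA\tX^\ddagger\|_F^2 .
\]
If $\tA$ is injective, then $\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le\kappa^2(\tA)\alpha_\tA^k\|\tX^{(0)}-\tX^\ddagger\|_F^2$.
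\end{theorem}

\begin{theorem}\label{thm:2}
The iterates of TRBAGS satisfy
\[
\E\|\tA\tX^{(k)}-\tA\tX^\ddagger\|_F^2\le\eta_\tA^k\|\tA\tX^{(0)}-\tA\tX^\ddagger\|_F^2 .
\]
If $\tA$ is injective, then $\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le\kappa^2(\tA)\eta_\tA^k\|\tX^{(0)}-\tX^\ddagger\|_F^2$.
\end{theorem}

\subsection{Methods for tensor regression with factorized operators}

Fix families $T_\tU$ and $T_\tV$ of column blocks of $\tU$ and $\tV$. Start from $\tZ^{(0)}=0$ and $\tX^{(0)}=0$. Iteration $k$ consists of two updates.
\begin{enumerate}
\item \emph{Outer update.} Draw $\mu_k\in T_\tU$, and obtain $\tZ^{(k)}$ from $\tZ^{(k-1)}$ by a step for $\tU$ with block $\mu_k$ and data $\tB$.
\item \emph{Inner update.} Draw $\nu_k\in T_\tV$, and obtain $\tX^{(k)}$ from $\tX^{(k-1)}$ by a step for $\tV$ with block $\nu_k$ and data $\tZ^{(k)}$.
\end{enumerate}
FacTRBGS uses projection steps. FacTRBAGS uses averaging steps, with step size $\omega_1$ for $\tU$ and $\omega_2$ for $\tV$. These are the iterations analyzed in the proofs of~\cite{source}; the pseudocode there lists each residual after the update that uses it.

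Let $\tZ^\ddagger$ minimize $\|\tU\tZ-\tB\|_F$, and let $\tX^\ddagger$ minimize $\|\tV\tX-\tZ^\ddagger\|_F$. If $\tV\tX^\ddagger=\tZ^\ddagger$, then $\tX^\ddagger$ solves~\eqref{eq:fact}, but the theorems do not require this. For $a,b\ge0$, with the convention $0^0=1$, write
\[
S_k(a,b)=\sum_{s=1}^k a^sb^{k-s}.
\]

\begin{theorem}\label{thm:3}
The outer iterates of FacTRBGS obey Theorem~\ref{thm:1} with $\tU,\tZ$ in place of $\tA,\tX$. If $\tU$ is injective, then
\begin{equation}\label{eq:3}
\E\|\tV\tX^{(k)}-\tV\tX^\ddagger\|_F^2\le\alpha_\tV^k\|\tV\tX^\ddagger\|_F^2+\kappa^2(\tU)S_k(\alpha_\tU,\alpha_\tV)\|\tZ^\ddagger\|_F^2 .
\end{equation}
If $\tV$ is injective as well, then
\[
\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le\kappa^2(\tV)\alpha_\tV^k\|\tX^\ddagger\|_F^2+\frac{\kappa^2(\tU)}{\sigma_{\min}^2(\tV)}S_k(\alpha_\tU,\alpha_\tV)\|\tZ^\ddagger\|_F^2 .
\]
\end{theorem}

The constants used for FacTRBAGS in~\cite{source} are $\beta_\tU=\eta_\tU$, $\beta_\tV=2\eta_\tV$ and $\gamma_\tV=2\sigma_\tV^4$. The bound~\eqref{eq:4new} below is an addition to the original theorem.

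\begin{theorem}\label{thm:4}
The outer iterates of FacTRBAGS obey Theorem~\ref{thm:2} with $\tU,\tZ$ in place of $\tA,\tX$. If $\tU$ is injective, then
\begin{align}
\E\|\tV\tX^{(k)}-\tV\tX^\ddagger\|_F^2&\le\beta_\tV^k\|\tV\tX^\ddagger\|_F^2+\omega_2^2\gamma_\tV\kappa^2(\tU)S_k(\beta_\tU,\beta_\tV)\|\tZ^\ddagger\|_F^2,\label{eq:4}\\
\|\tV\tX^{(k)}-\tV\tX^\ddagger\|_{L^2}&\le\eta_\tV^{k/2}\|\tV\tX^\ddagger\|_F+\omega_2\sigma_\tV^2\kappa(\tU)S_k(\sqrt{\eta_\tU},\sqrt{\eta_\tV})\|\tZ^\ddagger\|_F.\label{eq:4new}
\end{align}
If $\tV$ is injective as well, then
\[
\E\|\tX^{(k)}-\tX^\ddagger\|_F^2\le\kappa^2(\tV)\beta_\tV^k\|\tX^\ddagger\|_F^2+\frac{\omega_2^2\gamma_\tV\kappa^2(\tU)}{\sigma_{\min}^2(\tV)}S_k(\beta_\tU,\beta_\tV)\|\tZ^\ddagger\|_F^2 .
\]
\end{theorem}

\begin{remark}[Comparison with the original statements]\label{rem:compare}
Let $(a,b)$ be $(\alpha_\tU,\alpha_\tV)$ or $(\beta_\tU,\beta_\tV)$. Summing the geometric series gives
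\begin{equation}\label{eq:geom}
S_k(a,a)=ka^k,\qquad S_k(a,b)=a\,\frac{a^k-b^k}{a-b}\le\frac{a}{|a-b|}\max\{a,b\}^k\quad(a\ne b).
\end{equation}
In place of $S_k(a,b)$, the bounds of~\cite{source} have $ka^k$ when $a=b$, and $\frac{\theta}{1-\theta}\max\{a,b\}^k$ otherwise. Here $\theta$ is printed as $\min\{a/b,a/b\}$, presumably for $\min\{a/b,b/a\}$. When $a\le b$, \eqref{eq:geom} gives exactly those bounds. When $a>b$, those bounds are false under either reading of $\theta$, as Section~\ref{sec:examples} shows. By~\eqref{eq:geom}, they become true if one keeps the printed value $\theta=a/b$ and replaces $1-\theta$ by $|1-\theta|$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The lemma}

Put $(\rho,h)=(\alpha_\tA,1)$ for a projection step, and $(\rho,h)=(\eta_\tA,\omega\sigma_\tA^2)$ for an averaging step.

\begin{lemma}\label{lem:step}
Let $\tX^\ddagger$ be a minimizer of~\eqref{eq:reg}. Let $\tX$ and $\tC$ be random tensors, let $\tau$ be independent of $\tX$, and let $\tX'$ be the result of the step~\eqref{eq:step}. Then $\rho\ge0$ and
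\begin{equation}\label{eq:tri}
\|\tA(\tX'-\tX^\ddagger)\|_{L^2}\le\sqrt\rho\,\|\tA(\tX-\tX^\ddagger)\|_{L^2}+h\|\tC-\tB\|_{L^2}.
\end{equation}
For a projection step, moreover,
\begin{equation}\label{eq:pyth}
\|\tA(\tX'-\tX^\ddagger)\|_{L^2}^2\le\rho\,\|\tA(\tX-\tX^\ddagger)\|_{L^2}^2+\|\tC-\tB\|_{L^2}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tY=\tA(\tX-\tX^\ddagger)$ and $\tH=\tA\tW_\tau\tA^*$. The normal equations $\tA^*\tA\tX^\ddagger=\tA^*\tB$ turn~\eqref{eq:step} into
\begin{equation}\label{eq:split}
\tA(\tX'-\tX^\ddagger)=(\tI-\tH)\tY+\tH(\tC-\tB).
\end{equation}
The operator $\tH$ is either the orthogonal projector $\tP_\tau$ or $\omega\tA_{:\tau:}\tA_{:\tau:}^*$, so it is self-adjoint with spectrum in $[0,h]$. Hence the second summand has $L^2$ norm at most $h\|\tC-\tB\|_{L^2}$.

For the first summand, fix $\tX$ and average over $\tau$. Since $(1-t)^2\le1-(2-h)t$ on $[0,h]$,
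\begin{equation}\label{eq:contract}
\E_\tau\|(\tI-\tH)\tY\|_F^2\le\|\tY\|_F^2-(2-h)\,\E_\tau\langle\tY,\tH\tY\rangle\le\rho\|\tY\|_F^2 .
\end{equation}
For a projection step, the last inequality holds because $\sigma_{\min}(\E\tP_\tau)$ is the least eigenvalue of $\E\tP_\tau$. For an averaging step, it holds because
\begin{equation}\label{eq:cover}
\E_\tau\|\tA_{:\tau:}^*\tY\|_F^2=\sum_{i=1}^n\Pr(i\in\tau)\|(\tA^*\tY)_{i::}\|_F^2\ge\frac{c_{\min}(T)}{|T|}\|\tA^*\tY\|_F^2\ge\frac{c_{\min}(T)}{|T|}\sigma_{\min}^2(\tA)\|\tY\|_F^2,
\end{equation}
where the final step is $(\tA^*\tA)^2\succeq\sigma_{\min}^2(\tA)\,\tA^*\tA$ evaluated at $\tX-\tX^\ddagger$. As~\eqref{eq:contract} holds for every fixed $\tX$, we have $\rho\ge0$ (if $\tA=0$, then $\rho=1$). By independence, the first summand has $L^2$ norm at most $\sqrt\rho\,\|\tY\|_{L^2}$.

The triangle inequality now gives~\eqref{eq:tri}. When $\tH$ is a projector, the two summands in~\eqref{eq:split} are orthogonal, which gives~\eqref{eq:pyth}.
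\end{proof}

\subsection{Proofs for TRBGS and TRBAGS}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
Apply~\eqref{eq:tri} $k$ times with $\tC=\tB$, and square. This gives the residual bounds. For the absolute errors, use the lower bound in~\eqref{eq:sv} on the left and the upper bound on the right.
\end{proof}

\subsection{Proofs for FacTRBGS and FacTRBAGS}

\begin{proof}[Proof of Theorems~\ref{thm:3} and~\ref{thm:4}]
The outer iteration is TRBGS or TRBAGS for $\tU$ and $\tB$, so Theorem~\ref{thm:1} or~\ref{thm:2} applies to it. Put
\[
d_k=\|\tZ^{(k)}-\tZ^\ddagger\|_{L^2},\qquad u_k=\|\tV(\tX^{(k)}-\tX^\ddagger)\|_{L^2}.
\]
For injective $\tU$, it follows that $d_k^2$ is at most $\kappa^2(\tU)\|\tZ^\ddagger\|_F^2$ times $\alpha_\tU^k$ or $\eta_\tU^k$, respectively. The block $\nu_k$ is independent of $\tX^{(k-1)}$, so Lemma~\ref{lem:step} with $(\tA,\tB,\tC)=(\tV,\tZ^\ddagger,\tZ^{(k)})$ gives
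\begin{align*}
u_k^2&\le\alpha_\tV u_{k-1}^2+d_k^2&&\text{for FacTRBGS},\\
u_k&\le\sqrt{\eta_\tV}\,u_{k-1}+\omega_2\sigma_\tV^2d_k&&\text{for FacTRBAGS},\\
u_k^2&\le\beta_\tV u_{k-1}^2+\omega_2^2\gamma_\tV d_k^2&&\text{from the previous line, as }(x+y)^2\le2x^2+2y^2 .
\end{align*}
After inserting the bound on $d_k$, each line has the form $t_k\le bt_{k-1}+ca^k$ with $a,b,c\ge0$. Induction gives $t_k\le b^kt_0+cS_k(a,b)$. Since $u_0=\|\tV\tX^\ddagger\|_F$, these three conclusions are~\eqref{eq:3}, \eqref{eq:4new} and~\eqref{eq:4}. The absolute error bounds follow from~\eqref{eq:sv} applied to $\tV$.
\end{proof}

This completes the proof of all four theorems. The next two remarks explain when the bounds decay.

\begin{remark}\label{rem:gain}
Let $\tV\neq0$. Since $2\omega_2-\omega_2^2\sigma_\tV^2\le\sigma_\tV^{-2}$ and $\sigma_{\min}(\tV)\le\sigma_\tV$, we have $\beta_\tV\ge2-2c_{\min}(T_\tV)/|T_\tV|$. Thus $\beta_\tV\ge1$ for every partition of the columns into two or more blocks, and then~\eqref{eq:4} does not prove convergence. In contrast, \eqref{eq:4new} bounds the mean-square residual error by $O(\max\{\eta_\tU,\eta_\tV\}^k)$, with an extra factor $k^2$ if $\eta_\tU=\eta_\tV$. So FacTRBAGS converges linearly for all admissible step sizes whenever both factors are injective and the blocks cover their columns.
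\end{remark}

\begin{remark}
The theorems remain true with any convergence factors for which~\eqref{eq:contract} holds. For $\tA\ne0$, the last step of~\eqref{eq:cover} is valid with the least nonzero singular value $\sigma_+(\tA)$ of $\bcirc(\tA)$, which may therefore replace $\sigma_{\min}(\tA)$ in $\eta_\tA$. Similarly, $\|\tA_{:\tau:}^*\tY\|_F=\|\tA_{:\tau:}^*\tP_\tau\tY\|_F\le\sigma_\tA\|\tP_\tau\tY\|_F$, so the computation~\eqref{eq:cover} shows that $\alpha_\tA$ may be replaced by
\[
1-\frac{\sigma_+^2(\tA)}{\sigma_\tA^2}\min_{i\in[n]}\Pr(i\in\tau),
\]
a rate of the kind known for matrices~\cite{NZZ}. This matters when $m>n$, because $\E\tP_\tau$ is then singular and $\alpha_\tA=1$.
\end{remark}

\section{Examples}\label{sec:examples}

We verify the claim of Remark~\ref{rem:compare} by exact computation. Take $p=l=1$, let $\tU=\tV$ be the $2\times2$ identity matrix, and let $\tB$ be a unit vector. Then $\tZ^\ddagger=\tX^\ddagger=\tB$ and $\kappa(\tU)=\kappa(\tV)=1$. Draw the outer block uniformly from $\{1\}$ and $\{2\}$, and take $\omega_1=1$, so that $\alpha_\tU=\beta_\tU=1/2$. For both methods, the $i$th entry of $\tZ^{(1)}$ equals that of $\tB$ if $i\in\mu_1$, and is zero otherwise.

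\smallskip
\noindent\textbf{FacTRBGS.} Let the inner block be $\{1,2\}$, $\{1\}$ or $\{2\}$, with probabilities $3/4$, $1/8$ and $1/8$. Then $\alpha_\tV=1/8$. The $i$th entry of $\tX^{(1)}$ equals that of $\tB$ if $i\in\mu_1\cap\nu_1$, and is zero otherwise. The mean-square error is therefore $1-\frac12\cdot\frac78=\frac9{16}$.

\smallskip
\noindent\textbf{FacTRBAGS.} Use the single inner block $\{1,2\}$ with $\omega_2=3/4$. Then $\beta_\tV=1/8$, $\omega_2^2\gamma_\tV=9/8$ and $\tX^{(1)}=\frac34\tZ^{(1)}$. The mean-square error is $\frac12\cdot\frac1{16}+\frac12=\frac{17}{32}$.

\smallskip
In both examples $a=1/2$ and $b=1/8$. Table~\ref{tab:ex} shows that the bounds of~\cite{source} fail for both readings of $\theta$.

\begin{table}[h]
\caption{Mean-square error and error bounds at $k=1$. Residual and absolute errors coincide here.}\label{tab:ex}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
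Method & True error & \cite{source} with $\theta=4$ & \cite{source} with $\theta=1/4$ & \eqref{eq:3} or \eqref{eq:4}\\\hline
FacTRBGS & $9/16$ & $-13/24$ & $7/24$ & $5/8$\\\hline
FacTRBAGS & $17/32$ & $-5/8$ & $5/16$ & $11/16$\\\hline
\end{tabular}
\end{table}

The bound~\eqref{eq:3} can be attained. If FacTRBGS always uses the inner block $\{1,2\}$, then $\alpha_\tV=0$ and $\tX^{(k)}=\tZ^{(k)}$. The mean-square error is then $2^{-k}=S_k(1/2,0)$ for every $k\ge1$.

\section{Conclusion}

The four convergence theorems all come from the splitting~\eqref{eq:split}. Its second term vanishes for TRBGS and TRBAGS, is orthogonal to the first for FacTRBGS, and is handled by the triangle inequality for FacTRBAGS. The t-product enters only as a linear map with an adjoint, so the same proof applies to any finite-dimensional least-squares problem whose unknowns are divided into coordinate blocks.

\end{document}
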